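# Statistical Inference in Causal Partial Identification with Screened Enrollment: Minimax Rates for the Quadratic Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional optimal transport (COT) gives the sharp covariate-assisted lower bound on the mean squared individual treatment effect. Lin, Gao, Blanchet and Glynn proved a central limit theorem for this bound when smoothness is large relative to the combined dimension $d_Y+d_Z$ of outcomes and covariates. We determine how far their rate can be improved by choosing both the estimator and the experiment. In our model, $N$ candidates arrive one at a time, each is enrolled or dismissed once its covariate is seen, and at most $n$ are enrolled. Suppose the densities on the unit cube are bounded away from zero and $s$-Hölder, with $s\ge1$ and $2s>d_Y$. Then the minimax risk over all estimators and all adaptive designs of this kind has order
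$$n^{-1/2}+(nN)^{-1/(2+2\kappa)},\qquad \kappa=\max\Big\{\frac{d_Z}{4s},\ \frac{d_Y+d_Z-4}{4s+4}\Big\}.$$
Root-$n$ estimation is therefore possible exactly when $N\gtrsim n^\kappa$, and we prove asymptotic normality when $N\gg n^\kappa$. In the boundary case $d_Y=4+d_Z/s$, the positive results lose a logarithmic factor. No regularity of the transport potentials is assumed.

**Keywords:** Partial identification; conditional optimal transport; minimax lower bounds; experimental design; multilevel estimation.

## 1 Introduction

This paper concerns the limits of inference for $\mathbb E\|Y(1)-Y(0)\|^2$, the mean squared individual treatment effect. No unit reveals both potential outcomes, so an experiment identifies only an interval for this quantity, its partial identification (PI) set. With covariates, the lower endpoint $V_{\rm c}$ is a COT value [1, 2, 3].

Lin, Gao, Blanchet and Glynn [1] estimate $V_{\rm c}$ by plugging in wavelet density estimates. Writing $d=d_Y+d_Z$, they report the rate $n^{-1/2}\vee n^{-2s/(2s+d)}$. They obtain asymptotic normality when the densities and the Brenier potential have more than $1+d/2$ derivatives. Each covariate added to tighten the PI set thus raises the smoothness needed for inference.

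Their experiment enrolls every unit it meets. In practice, recording a covariate is often much cheaper than treating and following a subject, so an experimenter can screen many candidates and enroll a few. A limit on how far [1] can be improved should allow for this choice.

Existing work does not supply such a limit. The dual method of [2] reaches root-$n$ accuracy under rate conditions on nuisance estimates. Later papers treat high-dimensional relaxations of COT [5] and minimax estimation of conditional laws and maps [6]. Work on nested expectations and populations of coins [13–16] allows unlimited replication at one covariate value, which informally corresponds to $N=\infty$. Budgeted enrollment has been studied for point-identified treatment effects [17]. For estimating a whole Hölder regression function, choosing the design points does not improve the rate [18].

We show that screening does improve the rate for $V_{\rm c}$, and that the effective sample size in the nonparametric term is the geometric mean $\sqrt{nN}$. Information about fine-scale features comes from pairs of enrolled units with nearly equal covariates. The first member of a pair must be enrolled before its partner arrives, so only about $nN$ pairs are eligible.

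Our contributions, for Hölder densities bounded away from zero, are as follows.

1. For all $s>0$ and all dimensions, we prove the lower bound $n^{-1/2}+(nN)^{-1/(2+2\kappa)}$ for every estimator and every adaptive screening design (Theorem 3.1).
2. For $s\ge1$ and $2s>d_Y$, we attain this bound with a design that never looks at outcomes, and we prove a central limit theorem when $N\gg n^\kappa$ (Theorems 3.2 and 3.3). A logarithmic factor is lost if $d_Y=4+d_Z/s$. There is no restriction on $d_Z$.
3. For $d_Y\ge5$, the exponent $\kappa$ remains necessary for root-$n$ estimation even if all $N$ covariates are shown in advance (Proposition 3.3).

Several ingredients are borrowed. The elbow for quadratic functionals and the random-bump alternatives are classical [7, 8]. Truncated third-order corrections come from [9, 10]. Our first-order term is a dual estimator as in [2], and the telescoping sum follows multilevel Monte Carlo [11–13]. Reflection was used for transport on the square in [22]. The product $nN$ resembles the trade-off between samples and memory in streaming uniformity testing [19]. Bounding each step's divergence by what has already been learned is an idea also used in [20]. To our knowledge, the rate in two budgets and the design attaining it are new.

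**Organization.** Section 2 sets up the model. Section 3 presents the estimator, the minimax rate and the inference results. Section 4 discusses what remains open. Proofs are in the appendices.

**Notation.** Let $\mathcal Y=[0,1]^{d_Y}$, $\mathcal Z=[0,1]^{d_Z}$ and $\mathcal X=\{0,1\}\times\mathcal Y$, where $d_Y,d_Z\ge1$. A pair $f=(f_0,f_1)$ of functions on $\mathcal Y$ is viewed as one function on $\mathcal X$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $\|\cdot\|_{-k}$ for the dual norm of the Sobolev space $H^k(\mathcal X)$. Constants $c,C>0$, and those hidden in $\lesssim$, depend only on the dimensions and the parameters $s,M,\gamma$ below. With $\kappa$ as in the abstract, set
$$\Lambda_x=\begin{cases}(\log x)^{2+d_Z/s},& d_Y=4+d_Z/s,\\ 1,&\text{otherwise.}\end{cases}$$

## 2 Preliminary

### 2.1 Potential Outcomes and the COT Value

The candidates $(Y_i(0),Y_i(1),Z_i)$, $1\le i\le N$, are i.i.d. Let $p_w$ be the density of $(Y(w),Z)$, and put $p=(p_0,p_1)$. For nonnegative $f_0,f_1$ of equal mass, define
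$$F(f)=\min_\pi\int\|y_0-y_1\|^2\,d\pi(y_0,y_1),$$
where $\pi$ ranges over nonnegative measures with marginal densities $f_0,f_1$. The lower endpoint of the PI set is [1, 3]
$$V_{\rm c}=\int_{\mathcal Z}F\big(p(\cdot,z)\big)\,dz.$$

### 2.2 Screening Designs and Projection Estimators

**Definition 2.1 (Screening design).** On seeing $Z_i$, the experimenter chooses an enrollment indicator $E_i\in\{0,1\}$ and an arm $W_i\in\{0,1\}$. The choice may depend on $Z_1,\dots,Z_i$, on the outcomes recorded so far, and on an independent random seed. The outcome $Y_i=Y_i(W_i)$ is recorded if and only if $E_i=1$. We require $\sum_{i\le N}E_i\le n$ almost surely.

The completely randomized experiment of [1] is a screening design with $N=n$. Our $n$ counts both arms.

In our own design the $W_i$ are fair coins, tossed for every candidate. Then $O_i=(W_i,Y_i(W_i),Z_i)$ has density $p/2$, whether or not it is recorded. For a block $I$ of candidates, put $\widehat P_I=2|I|^{-1}\sum_{i\in I}\delta_{O_i}$. For any $u\in L^2(\mathcal X\times\mathcal Z)$,
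$$\mathbb E\,\widehat P_Iu=\langle u,p\rangle,\qquad \operatorname{Var}(\widehat P_Iu)\le 2\|p\|_\infty\|u\|_2^2/|I|.\tag{1}$$

Let $A_j$ be the orthogonal projection, in the variable $y$, onto piecewise polynomials of coordinate degree at most $\lceil s\rceil$ on dyadic cubes of side $2^{-j}$. Set $A_{-1}=0$. Let $B_k$ be the analogous projection in $z$, and let $\Pi_j=A_jB_j$. These operators act on measures through their kernels. We write $\mathcal D_\ell$ for the dyadic cells of side $2^{-\ell}$ in $\mathcal Z$.

### 2.3 Assumption

Fix $\gamma,M>1$ and $s>0$.

**Assumption 2.1 (Bounded density).** The densities $p_0,p_1$ have the same $Z$-marginal, and $\gamma^{-1}\le p_0,p_1\le\gamma$.

**Assumption 2.2 (Smoothness).** $\|p_w\|_{C^s([0,1]^d)}\le M$ for $w=0,1$. For integer $s$, it suffices that the derivatives of order $s-1$ be Lipschitz.

**Assumption 2.3 (Outcome dimension).** $s\ge1$ and $2s>d_Y$.

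Assumption 2.3 is used only for upper bounds. Its second part is the condition $2s>d_Y+d_Z$ of [1] with the covariate dimension removed. Let $\mathcal M$ be the class defined by Assumptions 2.1 and 2.2. The minimax risk is
$$\mathcal R(n,N)=\inf_{\text{screening designs}}\ \inf_{\widehat V}\ \sup_{p\in\mathcal M}\ \mathbb E|\widehat V-V_{\rm c}|.$$

## 3 Main Result

### 3.1 Multilevel COT Estimator

Let $\mathcal L$ be the set of equal-mass pairs $f$ with $\gamma^{-1}\le f_w\le\gamma$ and Lipschitz constants at most $\sqrt d\,M$. When $s\ge1$, it contains every slice $p(\cdot,z)$. Let $\mathcal L_{\rm sm}$ consist of those pairs whose extensions by even reflection across the faces of $\mathcal Y$ are $C^\infty$. By mollification, $\mathcal L_{\rm sm}$ is uniformly dense in the compact set $\mathcal L$.

The estimator rests on a third-order version of the stability bounds in [1, 4].

**Proposition 3.1 (Expansion).** There are Kantorovich potentials $\phi_f=(\phi_{f,0},\phi_{f,1})$ for $f\in\mathcal L$, normalized by $\int\phi_{f,0}f_0=\int\phi_{f,1}f_1$, and symmetric bilinear and trilinear forms $\mathcal Q_e,\mathcal K_e$ for $e\in\mathcal L_{\rm sm}$, such that the following hold uniformly.

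(a) $\|\phi_f\|_\infty\lesssim1$ and $\|\phi_f-\phi_{f'}\|_2\lesssim\|f-f'\|_2$.

(b) For $f\in\mathcal L$ and $g=f-e$,
$$|F(f)-\langle\phi_e,f\rangle|\lesssim\|g\|_2^2,\qquad |F(f)-\langle\phi_e,f\rangle-\mathcal Q_e[g,g]-\mathcal K_e[g,g,g]|\lesssim\|g\|_8^4.$$

(c) For all $u,u'\in L^2(\mathcal X)$, $0\le\mathcal Q_e[u,u]\lesssim\|u\|_{-1}^2$ and $|\mathcal Q_e[u,u']|\lesssim\|u\|_2\|u'\|_{-2}$.

(d) For all $u\in L^2(\mathcal X)$ and $u',u''\in L^4(\mathcal X)$, $|\mathcal K_e[u,u',u'']|\lesssim\|u\|_2\|u'\|_4\|u''\|_4$.

Write $\phi(\cdot,z)=\phi_{p(\cdot,z)}$, so that $V_{\rm c}=\langle\phi,p\rangle$. We will construct a rough estimate $\widehat\phi$ together with an estimate $\widehat G$ of its duality gap $V_{\rm c}-\langle\widehat\phi,p\rangle$. The gap is split into terms of decreasing size. Smaller terms need more data per covariate cell, but can be sampled in fewer cells.

The construction uses $N$ candidates, an enrollment budget $m$, and a small target accuracy $\varepsilon$ satisfying
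$$\frac{\varepsilon^{-2}}{\log(1/\varepsilon)}\le m\le N,\qquad mN\ge\Lambda_{1/\varepsilon}\,\varepsilon^{-2-2\kappa}.\tag{2}$$

**Definition 3.1 (Multilevel correction).** First reduce $N$ to the smallest integer satisfying (2). Put $N_\ell=\lceil2^{\ell(2s+d)}\rceil$, and let $L$ be the largest integer with $4\sum_{\ell=0}^LN_\ell\le N$. For a large constant $C_0$, put $m_L=m/C_0$ and $m_\ell=m/(C_0L)$ for $\ell<L$. Let $\ell_0$ be the largest integer with $N_{\ell_0}\le m/(C_0L)$.

For $\ell=\ell_0,\dots,L$ in turn, reserve four new blocks of $N_\ell$ candidates. Denote their empirical measures by $\widehat P_{\ell,0},\dots,\widehat P_{\ell,3}$.

(i) *Pilots.* Fix a finite subset of $\mathcal L_{\rm sm}$ that is uniformly $2^{-\ell s}$-dense in $\mathcal L$. Let $e_\ell(z)$ be its first element nearest in $L^8$ to $(\Pi_\ell\widehat P_{\ell,0})(\cdot,z)$. Set $\widehat\phi_\ell(\cdot,z)=\phi_{e_\ell(z)}$.

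(ii) *Lower levels.* For $\ell<L$ and a union $S$ of cells of $\mathcal D_\ell$, set
$$X_\ell^S=\widehat P_{\ell,1}\big[(\widehat\phi_{\ell+1}-\widehat\phi_\ell)\mathbf 1_S\big].$$

(iii) *Top level.* Write $e=e_L$ and $\widehat P_r=\widehat P_{L,r}$. For a union $S$ of cells of $\mathcal D_L$, let
$$\mathcal Q^S[u,u']=\int_S\mathcal Q_{e(z)}[u(\cdot,z),u'(\cdot,z)]\,dz,$$
and define $\mathcal K^S$ likewise. A measure in the first argument means that we integrate the $L^2$ representer of that argument against the measure. Put
$$J=\Big\lceil\frac{\log_2(1/\varepsilon)}{2s+2}\Big\rceil,\qquad q=\Big\lceil\frac{\log_2(\varepsilon^{-1}\log(1/\varepsilon))}{s}\Big\rceil,\qquad \Xi=\sum_{j=0}^J(A_j-A_{j-1})B_{k(j)},$$
with $k(j)\ge L$ given in (C.5). Let $\widehat\Delta_L^r=\Pi_L\widehat P_r-e$, and let $\widehat\Delta_j^r=(\Pi_j-\Pi_{j-1})\widehat P_r$ for $j>L$. Set
$$X_L^S=\mathcal Q^S\big[2\widehat P_1-\Xi\widehat P_1-e,\ \Xi\widehat P_2-e\big]+\sum_{\substack{L\le i\le j\\ i+2j\le q}}\mathcal K^S\big[\alpha_{ij}(\widehat P_1-\Pi_j\widehat P_1)+\alpha'_{ij}\widehat\Delta_j^1,\ \widehat\Delta_i^2,\ \widehat\Delta_j^3\big],$$
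where $(\alpha_{ij},\alpha'_{ij})$ is $(6,3)$ if $i<j$ and $(3,1)$ if $i=j$.

(iv) *Enrollment.* Before the experiment, draw $t_\ell=\lceil2^{\ell d_Z}m_\ell/N_\ell\rceil$ cells $D_{\ell,1},\dots,D_{\ell,t_\ell}$ independently and uniformly from $\mathcal D_\ell$. Enroll the whole first block. For each drawn cell $D$ of level $\ell$, enroll the candidates with covariate in $D$ from the blocks that $X_\ell^D$ uses. These suffice to compute $X_\ell^D$, because all the projections involved are local to $D$.

(v) *Output.* Return $\widehat\phi=\widehat\phi_{\ell_0}$ and
$$\widehat G=\sum_{\ell=\ell_0}^L\widehat G_\ell,\qquad \widehat G_\ell=\frac{2^{\ell d_Z}}{t_\ell}\sum_{r=1}^{t_\ell}X_\ell^{D_{\ell,r}}.$$
If (iv) calls for more than $m$ enrollments, stop enrolling at $m$ and return $\widehat G=0$.

The pilots take finitely many values, and the arguments after the first lie in finite-dimensional spaces at each $z$. We can therefore fix measurable versions of all representers in advance.

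### 3.2 Minimax Convergence Rate with Screening

**Theorem 3.1 (Lower bound).** For all $s>0$, $d_Y,d_Z\ge1$ and $1\le n\le N$,
$$\mathcal R(n,N)\ge c\big\{n^{-1/2}+(nN)^{-1/(2+2\kappa)}\big\}.$$
The bound holds even if the covariate law and the control density are known.

The matching upper bound comes from the following estimate.

**Proposition 3.2 (Key estimation bound).** Under Assumptions 2.1–2.3, for all sufficiently small $\varepsilon$ and all $m,N$ satisfying (2),
$$\mathbb E\big|\widehat G+\langle\widehat\phi,p\rangle-V_{\rm c}\big|\le C\varepsilon,\qquad \mathbb E\|\widehat\phi-\phi\|_2^2\le C\varepsilon^c.$$

To finish the estimator, enroll a separate block $I$ of $n-m$ candidates without screening, and put
$$\widehat V=\widehat P_I\widehat\phi+\widehat G.\tag{3}$$

**Theorem 3.2 (Upper bound).** Under Assumption 2.3, for all $2\le n\le N$,
$$\mathcal R(n,N)\le C\big\{n^{-1/2}+(nN/\Lambda_n)^{-1/(2+2\kappa)}\big\}.$$
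The bound is attained with fair-coin assignments and enrollment decisions that do not use outcomes.

The two theorems match up to constants when $d_Y\ne4+d_Z/s$, and in particular whenever $d_Y\le4$. In the boundary case they match up to a factor of at most $\log^2n$.

**Table 1.** Rates for the quadratic COT value.

| Reference | Design | Rate | Main assumptions |
|---|---|---|---|
| [3], as listed in [1] | $N=n$ | $n^{-1/((2\vee d_Y)+d_Z)}$, upper bound | Lipschitz kernels |
| [1] | $N=n$ | $n^{-1/2}+n^{-2s/(2s+d)}$, upper bound | Smooth positive densities, regular potentials |
| Theorem 3.1 | Any screening design | $n^{-1/2}+(nN)^{-1/(2+2\kappa)}$, lower bound | Assumptions 2.1–2.2 |
| Theorem 3.2 | Definition 3.1 and (3) | $n^{-1/2}+(nN/\Lambda_n)^{-1/(2+2\kappa)}$, upper bound | Assumptions 2.1–2.3 |

For example, take $s=2$, $d_Y=2$ and $d_Z=12$. The rate in [1] is $n^{-2/9}$. The best rate without screening is $n^{-2/5}$. For the rate $n^{-1/2}$, screening on the order of $n^{3/2}$ candidates is necessary and sufficient.

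**Remark 3.1 ($N=n$).** The upper bound also holds in the completely randomized experiment of [1]. From $n/2$ observations per arm, coin tosses produce $n/2$ independent copies of $O$, to which our construction applies.

**Remark 3.2 (Selection is needed).** Suppose we enroll the first $n$ candidates and only record the covariates of the others. Then the lower bound with $N=n$ still applies, because those covariates have the same law under every hypothesis in its proof.

### 3.3 Statistical Inference with Screening

**Theorem 3.3 (Asymptotic normality).** Suppose Assumptions 2.1–2.3 hold, $n\to\infty$, $N\ge n$, and $N/(\Lambda_nn^\kappa)\to\infty$. With the tuning of Appendix C.3,
$$\sqrt n(\widehat V-V_{\rm c})\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=2\operatorname{Var}_{p_0}\phi_0(Y,Z)+2\operatorname{Var}_{p_1}\phi_1(Y,Z).$$
The sample variance $\widehat\sigma^2$ of $\{2\widehat\phi(O_i)\}_{i\in I}$ converges in probability to $\sigma^2$. If $\sigma>0$, the interval $\widehat V\pm z_{1-\alpha/2}\widehat\sigma/\sqrt n$ has asymptotic coverage $1-\alpha$.

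By Theorem 3.1, no screening procedure has uniform risk $O(n^{-1/2})$ when $N=o(n^\kappa)$.

One could give the experimenter more freedom. A *pool design* sees all $N$ covariates first, and then adaptively chooses at most $n$ distinct units and their arms. For five or more outcomes, this does not lower the exponent.

**Proposition 3.3 (Covariates known in advance).** Let $s>0$, $d_Y\ge5$ and $1\le\kappa'<\kappa$. There is $\eta>0$ such that, for all large $n$ and $n\le N\le n^{\kappa'}$, every pool design and estimator satisfy
$$\sup_{p\in\mathcal M}\mathbb E|\widehat V-V_{\rm c}|\ge n^{-1/2+\eta}.$$

**Remark 3.3 (Upper endpoint).** With $\mathbf 1=(1,\dots,1)$,
$$\|y_0-y_1\|^2+\|y_0-(\mathbf 1-y_1)\|^2=2\|y_0-\tfrac12\mathbf 1\|^2+2\|y_1-\tfrac12\mathbf 1\|^2.$$
The upper endpoint of the PI set is thus a linear functional of $p$ minus the value $V_{\rm c}$ for reflected treated outcomes. The upper bound of Theorem 3.2 therefore applies to both endpoints.

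## 4 Discussion and Conclusion

Under Assumptions 2.1–2.3, root-$n$ inference for the quadratic COT value is possible with any fixed number of covariates. The covariate dimension determines how many candidates must be screened, and $\max(1,\kappa)$ is the exact exponent of that number.

We have not determined the rate when Assumption 2.3 fails, the exact logarithm at $d_Y=4+d_Z/s$, or the threshold for pool designs with $d_Y\le4$. The estimator requires $s,M,\gamma$ to be known and searches over finite nets. We make no claim of computational efficiency and report no simulations.

## A Optimal Transport on the Cube

Let $\mathbb T=\mathbb R^{d_Y}/(2\mathbb Z)^{d_Y}$. We use two published results.

**Lemma A.1** ([21]; [4, Proposition 4 and Theorem 5], based on Caffarelli's regularity theory). Let $f_0,f_1\in C^\alpha(\mathbb T)$ have equal mass and values in $[\gamma^{-1},\gamma]$, where $\alpha>0$ is not an integer. There is a unique convex $\varphi$ such that $\varphi-\|y\|^2/2$ is periodic with mean zero and $\nabla\varphi$ transports $f_0$ to $f_1$. The inverse map is $\nabla\varphi^*$. The $C^{2+\alpha}$ norm of $\varphi-\|y\|^2/2$ is bounded in terms of $\alpha,\gamma,d_Y$ and the $C^\alpha$ norms of $f_0,f_1$.

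**Lemma A.2** ([23, Theorem 9.11], with interpolation for the last term). Let $G$ be a uniformly elliptic Hölder matrix field and $\beta$ a bounded vector field on $\mathbb T$. For $2\le r<\infty$,
$$\|u\|_{W^{2,r}}\le C_r\big(\|G:\nabla^2u+\beta\cdot\nabla u\|_r+\|u\|_2\big).$$
The constant depends on the coefficients only through their ellipticity, Hölder and supremum bounds.

### A.1 Proof of Proposition 3.1

Extend functions from $\mathcal Y$ to $\mathbb T$ by even reflection. In this proof, $\int$ means $2^{-d_Y}\int_{\mathbb T}$, which equals $\int_{\mathcal Y}$ for even integrands.

**Step 1 (Regularity).** Let $f\in\mathcal L_{\rm sm}$, take $\varphi$ from Lemma A.1, and put $T=\nabla\varphi$ and $H=\nabla^2\varphi$. By uniqueness, $\varphi-\|y\|^2/2$ is even in each coordinate. Hence $T_i(y)=y_i$ when $y_i\in\{0,1\}$. Since $T_i$ increases in $y_i$, the map $T$ preserves $\mathcal Y$, and the same holds for $T^{-1}$. Thus $T$ is the Brenier map on the cube, with Kantorovich potentials
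$$\phi_f^\circ=(\|y\|^2-2\varphi,\ \|y\|^2-2\varphi^*).$$

Lemma A.1 with $\alpha=1/2$ and the equation $f_1(T)\det H=f_0$ give $\|H\|_{C^{1/2}}\lesssim1$ and $cI\preceq H\preceq CI$. Differentiating the logarithm of this equation shows that $H^{-1}:\nabla^2(\partial_i\varphi)$ is bounded. Lemma A.2 then gives
$$\|\nabla H\|_r\le C_r\qquad(r<\infty).\tag{A.1}$$
These bounds use only $f\in\mathcal L$, and none of its higher derivatives.

**Step 2 (Linearized equation).** For a smooth even pair $g$ with $\int g_0=\int g_1$, put $\tilde g_1=g_1(T)\det H$. Let $v=v_g$ be the mean-zero solution of
$$\operatorname{div}(f_0H^{-1}\nabla v)=g_0-\tilde g_1.\tag{A.2}$$
It is even, by uniqueness. The weak form of (A.2) is $\mathfrak a(v,\zeta)=\mathfrak b_g(\zeta)$ for all $\zeta$, where
$$\mathfrak a(v,\zeta)=\int f_0H^{-1}\nabla v\cdot\nabla\zeta,\qquad\mathfrak b_g(\zeta)=\int(\zeta\circ T^{-1})g_1-\int\zeta g_0.$$
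The cofactor matrix of $H$ is divergence free, so (A.2) can also be written as
$$H^{-1}:\nabla^2v+(\nabla\log f_1)(T)\cdot\nabla v=(g_0-\tilde g_1)/f_0.$$
The weak form and Poincaré's inequality give $\|v\|_{H^1}\lesssim\|g\|_{-1}$. Lemma A.2 then yields
$$\|v_g\|_{W^{2,r}}\le C_r\|g\|_r\qquad(2\le r<\infty).\tag{A.3}$$
Put $U_g=H^{-1}\nabla v_g$ and $\Gamma_g=|g_0|+|\tilde g_1|+|\nabla v_g|+|\nabla^2v_g|$. Then $\|\Gamma_g\|_r\le C_r\|g\|_r$.

At the base point $f=e$, define $\mathcal Q_e[g,g']=\mathfrak a(v_g,v_{g'})=\mathfrak b_{g'}(v_g)$. Define $\mathcal K_e$ as the symmetrization of
$$\frac13\int e_0\,\nabla^2v_g[U_{g'},U_{g''}]-\frac13\int(g_0+2\tilde g_1)\,U_{g'}\cdot\nabla v_{g''}.$$
This is bounded by $C\int\Gamma_g\Gamma_{g'}\Gamma_{g''}$, so Hölder's inequality proves (d). The $H^1$ estimate proves the first part of (c).

For the second part, the chain rule gives
$$\|v\circ T^{-1}\|_{H^2}\lesssim\|v\|_{H^2}+\big\||\nabla H|\,|\nabla v|\big\|_2\lesssim\|v\|_{H^2}.$$
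The last step uses (A.1) and the embedding $H^1\subset L^r$ for some $r>2$. Hence $|\mathfrak b_{g'}(v_g)|\lesssim\|g\|_2\|g'\|_{-2}$.

Extend both forms by density. For pairs of unequal mass, first apply the orthogonal projection $g\mapsto(g_0-\mu,g_1+\mu)$, where $\mu=\frac12\int(g_0-g_1)$. This projection is bounded in every norm used above.

**Step 3 (First three derivatives).** Let $e,f\in\mathcal L_{\rm sm}$, $g=f-e$ and $f^t=e+tg$. Consider the map
$$(t,u)\mapsto f_1^t(y+\nabla u)\det(I+\nabla^2u)-f_0^t$$
between mean-zero Hölder spaces. Its derivative in $u$ at the solution is the operator in (A.2), which is invertible by Schauder theory. By the implicit function theorem, the potential $\varphi^t$ is smooth in $(t,y)$, and $\dot\varphi^t=v$ solves (A.2) at the base point $f^t$. All objects below are evaluated at $f^t$, and dots denote $t$-derivatives.

Differentiating the Legendre transform and the identity $T\circ T^{-1}=\mathrm{id}$ gives
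$$\dot\phi^\circ=(-2v,\ 2v\circ T^{-1}),\qquad\partial_tT^{-1}=-U\circ T^{-1}.$$
Since $\langle\dot\phi^\circ,f^t\rangle=0$,
$$\frac{d}{dt}F(f^t)=\langle\phi^\circ,g\rangle,\qquad\frac{d^2}{dt^2}F(f^t)=2\mathcal E(t),$$
where $\mathcal E=\mathfrak a(v,v)=2\mathfrak b_g(v)-\mathfrak a(v,v)$. With their arguments held fixed, the two forms have derivatives
$$\dot{\mathfrak b}_g(\zeta)=-\int\tilde g_1\,U\cdot\nabla\zeta,\qquad\dot{\mathfrak a}(v,\zeta)=\int\big(g_0U-f_0^tH^{-1}\nabla^2v\,U\big)\cdot\nabla\zeta.\tag{A.4}$$
The terms containing $\dot v$ cancel in $\dot{\mathcal E}$. With $\vartheta=U\cdot\nabla v$, we obtain
$$\dot{\mathcal E}=\int f_0^t\,\nabla^2v[U,U]-\int g_0\vartheta-2\int(\vartheta\circ T^{-1})g_1.$$
The second and third Taylor coefficients of $F(f^t)$ at zero are therefore $\mathcal Q_e[g,g]$ and $\mathcal K_e[g,g,g]$.

**Step 4 (Fourth derivative).** Differentiating again,
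$$\ddot{\mathcal E}=\int g_0\nabla^2v[U,U]+\int f_0^t\nabla^2\dot v[U,U]+2\int f_0^t\nabla^2v[U,\dot U]-\int(g_0+2\tilde g_1)\dot\vartheta+2\int\tilde g_1\,U\cdot\nabla\vartheta.$$
Integration by parts turns the second term into $-\int\nabla\dot v\cdot\operatorname{div}(f_0^t\,U\otimes U)$. With $\Gamma=\Gamma_g$, we have the pointwise bounds
$$|\dot U|\lesssim|\nabla\dot v|+\Gamma^2,\quad|\dot\vartheta|\lesssim\Gamma(|\nabla\dot v|+\Gamma^2),\quad|\nabla U|\lesssim(1+|\nabla H|)\Gamma,\quad|\nabla\vartheta|\lesssim(1+|\nabla H|)\Gamma^2.$$
Differentiating the weak form gives $\mathfrak a(\dot v,\zeta)=\dot{\mathfrak b}_g(\zeta)-\dot{\mathfrak a}(v,\zeta)$. Taking $\zeta=\dot v$ and using (A.4), we get $\|\nabla\dot v\|_2\lesssim\|\Gamma\|_4^2$. Hölder's inequality with exponents $4,4,2$ and (A.1) now yield
$$|\ddot{\mathcal E}|\lesssim\int(1+|\nabla H|)\,\Gamma^2\,(\Gamma^2+|\nabla\dot v|)\lesssim\|g\|_8^4.$$
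Also $|\mathcal E|\lesssim\|g\|_2^2$. Taylor's formula proves (b) for $f\in\mathcal L_{\rm sm}$. Each term is continuous under uniform convergence of $f$, so (b) holds on $\mathcal L$.

Finally, $\|\dot\phi^\circ\|_2\lesssim\|g\|_2$ proves (a) for $\phi^\circ$ on $\mathcal L_{\rm sm}$. These potentials are uniformly Lipschitz, so their continuous extensions to $\mathcal L$ are uniform limits and remain Kantorovich potentials. To normalize, add the constant pair $(-\mu_f,\mu_f)$, where
$$\mu_f=\frac{\int\phi^\circ_{f,0}f_0-\int\phi^\circ_{f,1}f_1}{2\int f_0}.$$
This quantity is bounded and $L^2$-Lipschitz in $f$, and adding the pair does not change inner products with equal-mass pairs. ∎

## B Piecewise Polynomial Projections

Polynomial approximation on each cube gives
$$\|p-\Pi_jp\|_\infty+\|p-A_jp\|_\infty+\|p-B_jp\|_\infty\lesssim2^{-js}.\tag{B.1}$$
For $k=1,2$, it also gives $\|\zeta-A_j\zeta\|_2\lesssim2^{-jk}\|\zeta\|_{H^k}$. By duality,
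$$\|(A_j-A_{j-1})u\|_{-k}+\|u-A_ju\|_{-k}\lesssim2^{-jk}\|u\|_2.\tag{B.2}$$

The next bound holds even when most cells contain no observation.

**Lemma B.1.** Let $\xi=A_jB_k(\widehat P_I-p)$, and let $\mathsf T$ be a bounded linear map from $L^4(\mathcal X)$ to a Hilbert space. For every $z$,
$$\mathbb E\|\mathsf T\xi(\cdot,z)\|^2\lesssim\|\mathsf T\|^2\,2^{jd_Y+kd_Z}/|I|.$$

*Proof.* Let $(\psi_\alpha)$ be the orthonormal basis of local Legendre polynomials for the range of $A_j$. The kernel of $B_k$ satisfies $\|B_k(z,\cdot)\|_2^2\lesssim2^{kd_Z}$. By (1), the coefficient vector of $\xi(\cdot,z)$ has covariance at most $C2^{kd_Z}/|I|$ times the identity. Hence
$$\mathbb E\|\mathsf T\xi(\cdot,z)\|^2\lesssim\frac{2^{kd_Z}}{|I|}\sum_\alpha\|\mathsf T\psi_\alpha\|^2.$$
For independent random signs $\sigma_\alpha$, the sum equals $\mathbb E\|\mathsf T\sum_\alpha\sigma_\alpha\psi_\alpha\|^2$. Locality gives $\|\sum_\alpha\sigma_\alpha\psi_\alpha\|_\infty\lesssim2^{jd_Y/2}$, which completes the proof. ∎

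## C Proofs of the Main Results

### C.1 Proof of Theorem 3.1

**Step 1 (Alternatives).** Take a nonzero $\omega\in C_c^\infty((0,1)^{d_Y})$ with $|\omega|\le1$ that is odd under reflection of its first coordinate about $1/2$. Take a nonzero $\chi\in C_c^\infty((0,1)^{d_Z})$ with $0\le\chi\le1$.

For integers $1\le R_Y\le R_Z$, divide $\mathcal Y$ into cubes of side $1/R_Y$ and $\mathcal Z$ into cubes of side $1/R_Z$. This gives $K=R_Y^{d_Y}R_Z^{d_Z}$ product boxes. Let $\omega_k$ be the rescaled copy of $\omega\otimes\chi$ on box $k$. For $\theta\in\{-1,1\}^K$, set
$$p_0=1,\qquad p_1^\theta=1+a\sum_k\theta_k\omega_k,\qquad a=c_0R_Z^{-s}.$$
For a small constant $c_0\le1/4$, these pairs belong to $\mathcal M$ and have uniform $Z$-marginal.

Fix $z$, and let $\chi_z$ be the value of the rescaled $\chi$ there. The function $\sum_k\theta_k\omega_k(\cdot,z)$ has Lipschitz constant at most $CR_Y\chi_z$. Its integral against $p_1^\theta-p_0$ is $a\chi_z^2\|\omega\|_2^2$. The conditional Wasserstein distances thus satisfy $W_2\ge W_1\gtrsim a\chi_z/R_Y$. Hence, for every $\theta$,
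$$V_{\rm c}(p^\theta)\gtrsim R_Z^{-2s}R_Y^{-2}.\tag{C.1}$$
Under the null hypothesis $p_0=p_1=1$, we have $V_{\rm c}=0$.

**Step 2 (Information).** Fix a screening design. Let $\mathbb P_0$ be the null law of the data and seed, and let $\overline{\mathbb P}$ be their law when $\theta$ is uniform. Define
$$S_{k,i}=\sum_{r\le i}E_rW_r\operatorname{artanh}\big(a\omega_k(Y_r,Z_r)\big).$$
The boxes are disjoint, so the likelihood factorizes over $k$. The posterior mean of $\theta_k$ after $i$ candidates is $\tanh S_{k,i}$.

Since $\omega$ is odd, each $S_{k,\cdot}$ is a martingale under $\mathbb P_0$. An enrollment changes at most one of these martingales, by at most $2a$. Consequently,
$$\mathbb E_0\sum_kS_{k,i}^2\le4a^2n\qquad\text{for every }i.$$

Given the past and $Z_i$, a recorded treated outcome has density $1+a\sum_k\tanh(S_{k,i-1})\omega_k(\cdot,Z_i)$ under $\overline{\mathbb P}$. All other conditional laws agree with those under $\mathbb P_0$. Apply the chain rule and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The linear term integrates to zero, leaving
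$$\mathrm{KL}(\mathbb P_0\|\overline{\mathbb P})\le a^2\sum_{i=1}^N\mathbb E_0\Big[E_i\sum_kS_{k,i-1}^2\int\omega_k(y,Z_i)^2\,dy\Big].\tag{C.2}$$
Bound $E_i$ by one. The covariate $Z_i$ is uniform and independent of the past, and $\|\omega_k\|_2^2\le1/K$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\overline{\mathbb P})\le4a^4nN/K.$$

**Step 3 (Resolutions).** Each of the choices
$$R_Y=1,\quad R_Z=\lceil(nN)^{1/(4s+d_Z)}\rceil\qquad\text{and}\qquad R_Y=R_Z=\lceil(nN)^{1/(4s+d)}\rceil$$
makes the divergence at most $4c_0^4$. Pinsker's inequality, Le Cam's testing argument and (C.1) give lower bounds of order $(nN)^{-2s/(4s+d_Z)}$ and $(nN)^{-2(s+1)/(4s+d)}$. Their maximum is $(nN)^{-1/(2+2\kappa)}$.

**Step 4 (Parametric term).** Take $p_0=1$ and $p_1=1+t\omega(y)$ for $0\le t\le2c_0$, decreasing $c_0$ if needed to stay in $\mathcal M$. The value $V_{\rm c}(t)$ is convex, vanishes at zero, and is positive at $c_0$. So its values at $c_0$ and $c_0(1+n^{-1/2})$ differ by at least $V_{\rm c}(c_0)n^{-1/2}$. Under any design, the divergence between these hypotheses is at most $2c_0^2$, since each enrollment contributes at most $2c_0^2/n$. The same testing argument finishes the proof. ∎

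### C.2 Proof of Proposition 3.2

Write $\rho=d_Z/s$, $\nu=2s-d_Y>0$ and $\delta=2^{-sL}$. All $o(1)$ terms refer to $\varepsilon\to0$. By (2), any term of the form $\varepsilon^c/m$ is $O(\varepsilon^2)$.

**Step 1 (Sizes and budget).** Since $\kappa\ge\rho/4$, condition (2) gives $mN\ge\varepsilon^{-2-\rho/2}$. As $N\ge m$, it follows that $N\ge\varepsilon^{-(4s+d_Z)/(4s)}$. We have $N_L\asymp N$ and $2s+d<4s+d_Z$, so
$$\delta^4\asymp N^{-4s/(2s+d)}\le\varepsilon.$$
After its reduction in Definition 3.1, $N\le m^{\max(1,\kappa)+o(1)}$. In particular $L\lesssim\log m$. Using $d_Z\ge1$, $\kappa\le d/(4s)$ and $2s+d_Y<4s$, we get for $\ell\le L$
$$N_\ell2^{-\ell d_Z}\asymp2^{\ell(2s+d_Y)}\lesssim N^{(2s+d_Y)/(2s+d)}\le m^{1-c}.\tag{C.3}$$

Given the drawn cells, the requested enrollments are independent Bernoulli variables. Their expected sum is at most $N_{\ell_0}+C\sum_\ell(m_\ell+m^{1-c})$. This is at most $m/2$ for large $C_0$ and small $\varepsilon$. By Chebyshev's inequality, the budget is exceeded with probability at most $2/m\lesssim\varepsilon$. The error on that event is bounded, so it suffices to analyze $\widehat G$ without the cap.

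**Step 2 (Pilots).** The kernel of $\Pi_\ell$ is bounded by $C2^{\ell d}$ and supported on one cube. Rosenthal's inequality bounds the pointwise eighth moment of $\Pi_\ell(\widehat P_{\ell,0}-p)$ by $C(2^{\ell d}/N_\ell)^4\lesssim2^{-8\ell s}$. With (B.1) and the nearest-point rule, this gives
$$\sup_z\mathbb E\|e_\ell(z)-p(\cdot,z)\|_8^8\lesssim2^{-8\ell s}.\tag{C.4}$$
Since $2^{\ell_0}\gtrsim(m/L)^{1/(2s+d)}$, Proposition 3.1(a) proves the asserted bound on $\widehat\phi-\phi$.

**Step 3 (Sampling cells).** Let $\mu_\ell^S$ be the mean of $X_\ell^S$ given all pilots. Suppose that for all unions of cells $S$ and all cells $D$,
$$\mathbb E(X_\ell^S-\mu_\ell^S)^2\lesssim|S|\,\mathsf v_\ell/N_\ell,\qquad\mathbb E(\mu_\ell^D)^2\lesssim|D|^2\mathsf b_\ell^2.$$
Given all the $O_i$, the variable $\widehat G_\ell$ has mean $X_\ell^{\mathcal Z}$ and variance at most $(N_\ell/m_\ell)\sum_D(X_\ell^D)^2$. Since $N_\ell\gtrsim m_\ell$ for $\ell\ge\ell_0$,
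$$\mathbb E(\widehat G_\ell-\mu_\ell^{\mathcal Z})^2\lesssim\frac{\mathsf v_\ell+2^{\ell(2s+d_Y)}\mathsf b_\ell^2}{m_\ell}.\tag{$\ast$}$$

For $\ell<L$, (1), (C.4) and Proposition 3.1(a) allow $\mathsf v_\ell=2^{-2\ell s}$. Applying the first bound of Proposition 3.1(b) at both pilots allows $\mathsf b_\ell=2^{-2\ell s}$. The right side of $(\ast)$ is then $O(L2^{-\ell\nu}/m)$. By the triangle inequality, the combined mean squared error of these levels is
$$O(L^32^{-\ell_0\nu}/m)=O(\varepsilon^2).$$
Their conditional means telescope to $\langle\widehat\phi_L-\widehat\phi,p\rangle$.

**Step 4 (Quadratic term).** Put $\tau=d_Y-4-\rho$. For $0\le j\le J$, define weights
$$w_j=\begin{cases}2^{-|\tau|j/(2\rho)},&\tau<0,\\ 2^{-\tau(J-j)/(2\rho)},&\tau>0,\\ 1/(J+1),&\tau=0.\end{cases}$$
Their sum is bounded. Choose
$$k(j)=\min\{k\in\mathbb N:\ k\ge L,\ 2^{-sk}\le\varepsilon^{1/2}2^jw_j\}.\tag{C.5}$$
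Let $g=p-e$ and $b=p-\Xi p$. By (B.1) and (B.2), for every $z$,
$$\|b(\cdot,z)\|_{-1}\lesssim\sum_{j\le J}2^{-j-sk(j)}+2^{-J(s+1)}\lesssim\varepsilon^{1/2}.$$
The conditional mean of the quadratic statistic is
$$\mathcal Q^S[g+b,g-b]=\mathcal Q^S[g,g]-\mathcal Q^S[b,b].$$
By Proposition 3.1(c), the last term is $O(|S|\varepsilon)$. With (C.4), the contribution to $\mathsf b_L$ is $O(\delta^2+\varepsilon)$.

Put $\xi_1=(2I-\Xi)(\widehat P_1-p)$ and $\xi_2=\Xi(\widehat P_2-p)$. The centered statistic is
$$\mathcal Q^S[\xi_1,\ g-b+\xi_2]+\mathcal Q^S[g+b,\ \xi_2].$$
Apply (1) conditionally, to $\widehat P_1$ in the first term and to $\widehat P_2$ in the second. Since $\Xi$ is an orthogonal projection, Proposition 3.1(c) bounds the contribution to $\mathsf v_L$ by a constant times
$$\delta^2+\varepsilon+\sup_z\mathbb E\|\xi_2(\cdot,z)\|_{-2}^2.$$
By (B.2), Lemma B.1 and (C.5),
$$\begin{aligned}\mathbb E\|\xi_2(\cdot,z)\|_{-2}^2&\lesssim\frac1N\Big(\sum_{j\le J}2^{j(d_Y-4)/2+k(j)d_Z/2}\Big)^2\\&\lesssim\frac{2^{Jd_Y+Ld_Z}}N+\frac{\varepsilon^{-\rho/2}}N\Big(\sum_{j\le J}2^{j\tau/2}w_j^{-\rho/2}\Big)^2.\end{aligned}$$
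From $\delta^4\lesssim\varepsilon$ we get $2^J\lesssim2^{2L}$, so the first term is $O(2^{-L\nu})=O(\varepsilon^c)$. The last squared sum is $O(\Lambda_{1/\varepsilon}2^{J\tau_+})$, where $\tau_+=\max(\tau,0)$. Moreover,
$$\frac\rho2+\frac{\tau_+}{2s+2}=2\kappa.$$
The contribution to $\mathsf v_L/m$ is therefore at most a constant times
$$\frac{\varepsilon^c}m+\frac{\Lambda_{1/\varepsilon}\,\varepsilon^{-2\kappa}}{mN}\lesssim\varepsilon^2.$$

**Step 5 (Cubic term).** Let $\Delta_L=\Pi_Lp-e$, and let $\Delta_j=(\Pi_j-\Pi_{j-1})p$ for $j>L$. Then $g=\sum_{j\ge L}\Delta_j$. Grouping triples of indices by their two smallest entries gives
$$\mathcal K^S[g,g,g]=\sum_{L\le i\le j}\mathcal K^S[u_{ij},\Delta_i,\Delta_j],\qquad u_{ij}=\alpha_{ij}(p-\Pi_jp)+\alpha'_{ij}\Delta_j.$$
The conditional mean of the cubic statistic is the part of this sum with $i+2j\le q$.

By (B.1), (C.4) and Proposition 3.1(d), the $(i,j)$ term has root mean square $O(|S|2^{-s(i+2j)})$. The contribution to $\mathsf b_L$ is thus $O(\delta^3)$. The omitted terms have total expected absolute value at most
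$$C\sum_{r>q}r2^{-sr}\lesssim q2^{-sq}\lesssim\varepsilon.$$

For one retained pair, let $\xi_1,\xi_2,\xi_3$ be the centered parts of its three arguments. Its centered value is
$$\mathcal K^S[\xi_1,\widehat\Delta_i^2,\widehat\Delta_j^3]+\mathcal K^S[u_{ij},\xi_2,\widehat\Delta_j^3]+\mathcal K^S[u_{ij},\Delta_i,\xi_3].$$
Each $\xi_r$ is the image of $\widehat P_r-p$ under a self-adjoint operator of bounded $L^2$ norm. By (1), the second moment of the $r$th term is at most $C/N$ times the expected squared $L^2$ norm of the representer in its $r$th argument.

Put $h_j=2^{jd}/N$, and note that $h_j\gtrsim\delta^2$ for $j\ge L$. Fix the pilot and $z$. For a fixed $x\in L^4(\mathcal X)$, Lemma B.1 and Proposition 3.1(d) give
$$\mathbb E\big\|\mathcal K_{e(z)}[\,\cdot\,,x,\widehat\Delta_j^3(\cdot,z)]\big\|_2^2\lesssim\|x\|_4^2\big(\|\Delta_j(\cdot,z)\|_4^2+h_j\big).$$
This bounds a linear map from $L^4$ into the Hilbert space of square-integrable $L^2$-valued random variables. Apply Lemma B.1 again, now to that map and the independent block $\widehat P_2$. We obtain
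$$\mathbb E\big\|\mathcal K_{e(z)}[\,\cdot\,,\widehat\Delta_i^2(\cdot,z),\widehat\Delta_j^3(\cdot,z)]\big\|_2^2\lesssim\big(\|\Delta_i(\cdot,z)\|_4^2+h_i\big)\big(\|\Delta_j(\cdot,z)\|_4^2+h_j\big).$$
Averaged over the pilot, this is $O(h_ih_j)$. The other two representers give $O(\delta^2h_j)$ and $O(\delta^4)$, which are also $O(h_ih_j)$. After integration over $S$, the centered pair has second moment $O(|S|h_ih_j/N)$.

There are at most $q^2$ retained pairs, and each satisfies $i+j\le\frac23(i+2j)\le\frac23q$. The contribution to $\mathsf v_L/m$ is therefore at most
$$\frac{Cq^42^{2qd/3}}{mN^2}=\frac{\varepsilon^{-2d/(3s)-o(1)}}{mN^2}.$$
Since $N\ge m$,
$$mN^2\ge m^{1/3}(mN)^{4/3}\ge\varepsilon^{-2-\frac23(2+\rho)+o(1)}.$$
The contribution is at most $\varepsilon^{2+2\nu/(3s)-o(1)}=O(\varepsilon^2)$.

**Step 6 (Conclusion).** Steps 4 and 5 give $\mathsf v_L/m\lesssim\varepsilon^2$ and $\mathsf b_L\lesssim\delta^2+\varepsilon$. By $(\ast)$ and (C.3),
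$$\mathbb E(\widehat G_L-\mu_L^{\mathcal Z})^2\lesssim\varepsilon^2+2^{-L\nu}/m\lesssim\varepsilon^2.$$
Proposition 3.1(b), (C.4) and the two truncation bounds give
$$\mathbb E\big|\mu_L^{\mathcal Z}+\langle\widehat\phi_L,p\rangle-V_{\rm c}\big|\lesssim\delta^4+\varepsilon\lesssim\varepsilon.$$
Adding the lower levels from Step 3 completes the proof. ∎

### C.3 Proofs of Theorems 3.2 and 3.3

Reserve the last $n-m$ candidates for the block $I$ in (3). Run Definition 3.1 on the other $N'=N-n+m$ candidates. Note that $N'\ge m$ and $N'\ge Nm/n$. We have
$$\widehat V-V_{\rm c}=(\widehat P_I-p)\widehat\phi+\big\{\widehat G+\langle\widehat\phi,p\rangle-V_{\rm c}\big\}.\tag{C.6}$$

*Theorem 3.2.* For bounded $n$, the estimator zero suffices. Otherwise take $m=\lfloor n/2\rfloor$ and
$$\varepsilon=\max\big\{m^{-1/2},\ (mN'/\Lambda_n)^{-1/(2+2\kappa)}\big\}.$$
Condition (2) holds with $N'$ because $1/\varepsilon\le n$. The first term of (C.6) has expected absolute value $O(n^{-1/2})$ by (1). The second has expected absolute value $O(\varepsilon)$ by Proposition 3.2. ∎

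*Theorem 3.3.* Choose $\lambda=\lambda_n\to\infty$ slowly enough that
$$\lambda^3\le\tfrac12\log n,\qquad\lambda^{4+2\kappa}\le N/(\Lambda_nn^\kappa).$$
Take $m=\lceil n/\lambda\rceil$ and $\varepsilon=n^{-1/2}/\lambda$. Then $m\varepsilon^2\ge\lambda^{-3}$ and $mN'\ge nN/\lambda^2$, so (2) holds for large $n$.

By Proposition 3.2, the second term of (C.6) is $o_P(n^{-1/2})$. By (1) and the independence of $I$, the same is true of $(\widehat P_I-p)(\widehat\phi-\phi)$. Since $|I|/n\to1$, the ordinary central limit theorem gives a normal limit with variance $\operatorname{Var}(2\phi(O))$.

Our normalization makes the mean of $\phi_w$ under $p_w$ equal to $V_{\rm c}/2$ in both arms. This variance therefore equals $\sigma^2$. Consistency of $\widehat\sigma^2$ follows from the uniform bound on $\widehat\phi$ and its $L^2$ convergence to $\phi$. ∎

### C.4 Proof of Proposition 3.3

Use the alternatives of Appendix C.1, with time indexed by enrollments. The derivation of (C.2) is unchanged. Let $N^*$ be the largest number of candidates in any of the $R_Z^{d_Z}$ covariate cubes.

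Each box $k$ contributes to at most $N^*$ terms of (C.2), and $\int\omega_k(y,z)^2dy\le R_Y^{-d_Y}$. Doob's inequality, applied conditionally on all covariates, gives
$$\mathrm{KL}(\mathbb P_0\|\overline{\mathbb P})\le a^2R_Y^{-d_Y}\,\mathbb E_0\Big[N^*\sum_k\max_iS_{k,i}^2\Big]\le16a^4nR_Y^{-d_Y}\,\mathbb EN^*.$$
Jensen's inequality and the binomial moment generating function give
$$\mathbb EN^*\le\log\mathbb Ee^{N^*}\le d_Z\log R_Z+2NR_Z^{-d_Z}.$$

Take $R_Y=\lceil n^\alpha\rceil$ and $R_Z=\lceil n^\beta\rceil$ with $0<\alpha<\beta$. The divergence tends to zero if
$$4s\beta+d_Y\alpha>1,\qquad4s\beta+d_Y\alpha+d_Z\beta>1+\kappa'.\tag{C.7}$$
Consider the segment $4s\beta+4\alpha=1$, $0\le\alpha\le\beta$. The first inequality holds in its interior because $d_Y>4$. The second becomes $(d_Y-4)\alpha+d_Z\beta>\kappa'$. Its left side takes the values $d_Z/(4s)$ and $(d-4)/(4s+4)$ at the endpoints. Since $\kappa'<\kappa$, both inequalities hold at some interior point.

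Multiply that point by a constant slightly below one. Then (C.7) still holds, while $2s\beta+2\alpha<1/2$. By (C.1) and the testing argument, the risk is at least $cn^{-2s\beta-2\alpha}$. This exceeds $n^{-1/2+\eta}$ for some $\eta>0$ and all large $n$. ∎
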